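# Sharp Limits of Group Feature Screening Based on Information Gain Ratio with Missing or Misclassified Covariates

Claude

*Autonomous unpublished manuscript*

The existing theory of gain ratio screening requires complete data and groups with far fewer cells than observations. In this article, we determine how large the information gain ratio must be for sure screening of categorical groups with arbitrary size and distribution. Each entry is independently kept intact with probability at least $\mu\ge e^{-\sqrt{\log n}}$. The class probabilities are fixed, and the $p$ covariates have $J$ levels, with $J\log p\le n^{\alpha+o(1)}$ and $\alpha<1$.

If the other entries are marked as missing, the minimax boundary has order $1/\{\mu\log(e/\mu)\log n+\log\log n\}$. For a balanced binary response and a growing number $\exp(n^{\alpha+o(1)})$ of groups, when $\mu\to0$ and $\mu\log n\to\infty$, it is asymptotically equal to $2\log2/\{(1-\alpha)\mu\log(1/\mu)\log n\}$. If the other entries are silently replaced by random levels, the boundary has order $1/\log\log n$ for every fixed $\mu<1$.

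One index, based on exhaustive search, attains all these boundaries without knowing the mechanism. A second index costs $O(n^2p)$ operations. It attains the optimal order when entries are missing at a common known rate and $\mu\log n$ is large.

## 1. Introduction

Since the work of Fan and Lv [1], screening has been a standard first step in the analysis of ultrahigh-dimensional data. For a categorical response, Huang et al. [2] ranked covariates by Pearson's statistic, and Ni and Fang [3] ranked them by information gain. He and Deng [4] applied information gain to whole groups, which makes interactions inside a group visible. Wang et al. [5] divided the gain by the entropy of the group, obtaining the gain ratio of Quinlan [6], and gave sure screening results for it.

The conditions in [5] allow fewer than $n^{1/4}$ cells per group, and hence only $O(\log n)$ covariates. The gene pathways that motivate the method can be much larger. That paper also leaves missing data as an open problem. The two difficulties are linked, since a large group with a small fraction of missing entries has no complete cases. Available methods for missing data, such as those of Ni et al. [7] and Xia and Tang [8], screen individual covariates. It is therefore natural to ask what a given gain ratio guarantees when the group is unrestricted and is never seen in full.

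The closest mathematical results concern population recovery, introduced by Dvir et al. [9], in which cell probabilities are estimated from damaged records. Following Moitra and Saks [10], Polyanskiy et al. [11] and De et al. [12] determined its sample complexity. When entries are observed with probability $\mu<1/2$, the minimax error for one cell is $n^{-\mu/(2-2\mu)}$ up to logarithmic factors [11]. Under misclassification, the known bounds depend on the group size [11, 12] or the support size [13]. Combined with our Lemma A.1, estimating cells in this way detects gain ratios of order $1/(\mu\log n)$ under missingness. That order turns out to be correct for fixed $\mu$, but too large by an unbounded factor as $\mu\to0$.

In this paper, we find the order of the minimax boundary for both missing and misclassified entries, under the conditions of subsection 2.3. We also find its exact constant for a balanced binary response under heavy missingness. The main tool is a reverse data processing inequality that does not depend on the group size. Its proof uses the three-lines method of [10–12], applied to a polynomial attached to a prefix tree. The tree follows the halving idea of Littlestone [14], which gives a related logarithmic saving in Kothari's work on oracle identification [15]. Our least favourable groups combine a random walk with a singular inner function, a type of function also used in [11].

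Section 2 presents the procedures and their properties. Section 3 examines three models, and Section 4 concludes. The proofs are collected in the Appendix.

## 2. Theory and Method

We begin with the amount of dependence that survives in incomplete data. We then construct two screening procedures and state their optimality.

### 2.1. Information Gain Ratio and Incomplete Covariates

Let $Y$ have $R$ classes with probabilities $\pi_1,\dots,\pi_R$. Let $X_1,\dots,X_G$ be groups of covariates, where $X_g\in\{1,\dots,J\}^{p_g}$ and $p=\sum_gp_g\ge2$. Continuous covariates sliced at fixed points are treated as categorical. With $H$ denoting entropy and $I$ mutual information, the information gain ratio is

$$IGR(Y|X_g)=I(Y;X_g)/H(X_g),$$

where $0/0=0$. Screening is marginal, so we define

$$D=\{g:IGR(Y|X_g)>0\},\qquad D_\gamma=\{g:IGR(Y|X_g)\ge\gamma\}.$$

We observe $n$ independent copies of $(Y,Z_1,\dots,Z_G)$. Given $(X,Y)$, the entries $Z_{gj}$ are generated independently by one of two mechanisms.

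**Mechanism M (missing entries).** With probability $\mu_{gj}(X_{gj})\ge\mu$, we have $Z_{gj}=X_{gj}$. Otherwise $Z_{gj}=*$. The probability may depend on the unobserved level itself.

**Mechanism N (misclassified entries).** With probability $\mu_{gj}\ge\mu$, we have $Z_{gj}=X_{gj}$. Otherwise $Z_{gj}$ is drawn from a distribution $Q_{gj}$ on $\{1,\dots,J\}$.

A mechanism is called *uniform* if all these probabilities equal $\mu$ and, under N, every $Q_{gj}$ is uniform. Throughout, $\ell=\log(e/\mu)$.

For a nonempty set $S$ of coordinates of group $g$, let $\mathcal F_S$ consist of the products $\psi(Z_g)=\prod_{j\in S}\psi_j(Z_{gj})$ with complex factors $|\psi_j|\le1$. Our population index is

$$e_g=\max_{r,S}\ \sup_{\psi\in\mathcal F_S}\ |S|^{-1/2}\,\big|E[(1\{Y=r\}-\pi_r)\psi(Z_g)]\big|.\tag{1}$$

It vanishes for $g\notin D$, and Pinsker's inequality gives $I(Y;Z_g)\ge e_g^2/2$.

**Proposition 1.** *Fix positive class probabilities and suppose that $IGR(Y|X_g)\ge\gamma>0$. The following bounds hold uniformly in $J$, $p_g$, and the distribution of the group, with $C$ depending only on the class probabilities.*

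*(a) Under M or N, $\log(1/e_g)\le C/\gamma+e^{C/\gamma}\log(1/\mu)$.*

*(b) Under M, $\log(1/e_g)\le C\mu^{-1}\{1+1/(\gamma\ell)\}$.*

*(c) Under M, as $\mu\to0$ and $\gamma\ell\to0$, $\log(1/e_g)\le(1+o(1))H(Y)/(\gamma\mu\ell)$.*

**Proposition 2.** *Let $Y$ be balanced and binary, and let the mechanism be uniform M. As $\mu\to0$ and $\gamma\ell\to0$,*

$$\inf\{I(Y;Z_g):IGR(Y|X_g)\ge\gamma\}=\exp\Big\{-\frac{(2+o(1))\log2}{\gamma\mu\ell}\Big\}.\tag{2}$$

*The infimum is over groups of all sizes. The exponent is attained by groups of at most $1/(\gamma\mu^2)$ binary covariates.*

### 2.2. Group Feature Screening Procedures for Incomplete Data

Define $\widehat e_g$ by replacing the expectation and $\pi_r$ in (1) with their sample versions. The first procedure selects

$$\widehat D=\{g:\widehat e_g>\lambda_n\},\qquad\lambda_n=16\sqrt{(J+1)\log(npR)/n}.$$

It uses no knowledge of $\gamma$, $\mu$, or the mechanism, but it requires an exhaustive search.

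The second procedure is designed for uniform M. Put $q=\sqrt\mu/4$ and treat each group as follows.

1. Take the first $n_1=\lfloor n/2\rfloor$ rows and process the columns in order. At column $j$, divide the rows into blocks that agree in the processed columns $1,\dots,j-1$. If one level makes up more than a fraction $1-q$ of a block's observed entries in column $j$, call it the *default* and fill the block's missing entries with it. Otherwise leave them as $*$.

2. Call each processed row $a$ that contains no $*$ a *template*. Let $B(a)$ be the set of columns $j$ at which its block had default $a_j$. For $0\le d\le p_g$, define
$$\mathcal E_{a,d}=\big\{Z_{gj}=a_j\text{ for all }j\notin B(a),\ \ \#\{j\in B(a):Z_{gj}\notin\{a_j,*\}\}=d\big\}.$$

3. On the remaining rows, let $\widetilde e_g$ be the largest absolute sample covariance between $1\{\mathcal E_{a,d}\}$ and $1\{Y=r\}$ over $a,d,r$. Set $\widetilde e_g=0$ if there is no template.

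We select $\widetilde D=\{g:\widetilde e_g>\lambda_n\}$. For fixed $R$, the total cost is $O(n^2p)$ operations.

### 2.3. Group Feature Screening Property

We use the following conditions.

(C1): The number $R\ge2$ and the probabilities $\pi_r>0$ are fixed.

(C2): $J\log p\le n^{\alpha+o(1)}$ for a constant $0\le\alpha<1$.

(C3): $e^{-\sqrt{\log n}}\le\mu\le1$. Under N, also $\mu\le1-1/n$.

Condition (C1) excludes vanishing classes, and condition (C2) is the usual ultrahigh-dimensional scaling. Condition (C3) allows almost all entries to be damaged. Nothing is assumed about the cell probabilities or the dependence between groups. Put

$$\Psi_n=\begin{cases}\mu\ell\log n+\log\log n&\text{under M},\\ \log\{(\log n)/(1-\mu)\}&\text{under N}.\end{cases}$$

**Theorem 1.** *Under conditions (C1) to (C3) and either mechanism, there is a constant $C$, depending only on $\alpha$ and the class probabilities, such that for $\gamma=C/\Psi_n$ and all large $n$,*

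$$P(D_\gamma\subseteq\widehat D\subseteq D)\ge1-1/n.\tag{3}$$

On this event, every group in $D_\gamma$ is ranked above every group outside $D$. The next theorem shows that the order $1/\Psi_n$ cannot be improved, even by a rule that knows the mechanism and keeps many groups.

**Theorem 2.** *Assume (C1), (C3), and $G\to\infty$, and let the mechanism be uniform M or uniform N. There is a constant $c>0$, depending only on the class probabilities, for which the following holds with $\gamma=c/\Psi_n$. For any sequence of rules keeping at most $\sqrt G$ groups, there are distributions with $J=2$, all $p_g\le n^2$, and $D=D_\gamma$ consisting of one group, under which that group is kept with probability tending to zero.*

Under heavy missingness, the transition occurs at an explicit constant.

**Theorem 3.** *Assume (C1) and mechanism M, with $\mu\to0$ and $\mu\log n\to\infty$. Fix $0<\varepsilon<1$ and $0\le\alpha<1$, and put*

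$$\gamma_n^*=\frac{2H(Y)}{(1-\alpha)\,\mu\log(1/\mu)\,\log n}.$$

*(a) Under (C2), inequality (3) holds for large $n$ with $\gamma=(1+\varepsilon)\gamma_n^*$.*

*(b) Suppose that $Y$ is balanced and binary, the mechanism is uniform, $G\to\infty$, and $\log G=n^{\alpha+o(1)}$. Then the conclusion of Theorem 2 holds with $\gamma=(1-\varepsilon)\gamma_n^*$.*

**Theorem 4.** *Assume (C1), (C2), and uniform M with known $\mu$. There is a constant $C$, depending only on $\alpha$ and the class probabilities, such that if $\mu\log n\ge C$ and $\gamma=C/(\mu\ell\log n)$, then $P(D_\gamma\subseteq\widetilde D\subseteq D)\to1$.*

When $\mu\log n\ge1$, we have $\log\log n\le\mu\log n+\ell$, and so $\Psi_n\le3\mu\ell\log n$. Thus Theorem 4 attains the optimal order.

## 3. Model Studies

We illustrate the theory by calculation in three models, each with a balanced binary response and uniform M.

### 3.1. Model 1: Parity

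Let $Y$ be the parity of $k$ fair bits. The information gain is $\log2$, the gain ratio is $1/k$, and $I(Y;Z_g)=\mu^k\log2$. Hence even maximal information gain guarantees nothing uniformly in the group size. By Proposition 1, the gain ratio does give such a guarantee.

### 3.2. Model 2: Redundant Covariates

Let the group consist of $k$ copies of $Y$, and fix $\mu<1$. The gain ratio is 1. If $k\gg\log n$, however, there are no complete cases with high probability. Treating $*$ as an extra level gives $IGR(Y|Z_g)=O(1/k)$, because the missingness pattern inflates the entropy. Both of our procedures retain this group whenever (C2) holds.

### 3.3. Model 3: A Stopped Random Walk

The least favourable groups are built in Lemma A.4 from a random walk on the binary cube. For a large parameter $b$, a group has on the order of $b/\mu^2$ covariates, of which at most about $b/2$ are nonzero on average. Its entropy is at most about $b\ell$, while the surviving information is about $e^{-2b/\mu}$. A parity group of the same entropy retains $e^{-O(b\ell^2)}$, which is far more.

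Table 1 summarizes the boundaries. In order of magnitude, misclassifying any fixed fraction of the entries costs as much as deleting all but a fraction $1/\log n$ of them.

Table 1: Order of the minimax boundary under (C1) to (C3).

| Mechanism | Range of $\mu$ | Boundary |
|---|---|---|
| M | fixed, including $\mu=1$ | $1/\log n$ |
| M | $1/\log n\le\mu\le1$ | $1/(\mu\ell\log n)$ |
| M | $\mu\le1/\log n$ | $1/\log\log n$ |
| N | fixed, $\mu<1$ | $1/\log\log n$ |

## 4. Conclusions

We have shown that the information gain ratio certifies detectability for groups of arbitrary size. Under (C1) to (C3), we have found the order of the smallest ratio that does so when entries are independently missing or misclassified. One practical consequence is that missingness indicators should be kept. Filling the gaps with independent random levels and discarding the indicators turns uniform M into N. For fixed $\mu<1$, this raises the boundary from order $1/\log n$ to order $1/\log\log n$.

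The exact constant has been established only for a balanced binary response with $\mu\to0$ and $\mu\log n\to\infty$. Its value in the other regimes, and whether it can be attained in polynomial time, remain open.

## Appendix

We drop the group index and write $w(x)=P(X=x)$. For a function $f$ on cells, $f_S$ is its marginal on the coordinates $S$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the class probabilities and on a fixed $\varepsilon$.

**Lemma A.1.** *Let $IGR(Y|X)\ge\gamma>0$ and $0<\varepsilon\le1$. Put $h=(1+\varepsilon)H(Y)/\gamma$ and $A=\{x:w(x)\ge e^{-h}\}$. There are a class $r$ and a nonempty set $T$ of at most $e^{C/\gamma}$ coordinates such that $f(x)=P(X=x,Y=r)-\pi_rw(x)$ satisfies*

$$\sum_{A}|f|\ge c\|f\|_1,\qquad\sum_{A_T}|f_T|\ge c\|f\|_1,\qquad\|f\|_1\ge\|f_T\|_1\ge e^{-C/\gamma},$$

*where $A_T$ is the projection of $A$ on $T$.*

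*Proof.* Write $f^r$ for the function belonging to class $r$. Put $\pi_*=\min_r\pi_r$, $I=I(Y;X)$, and $\Delta(B)=\sum_r\sum_B|f^r|$. Let $\Delta$ be this sum over all cells.

Cell $x$ contributes $w(x)KL(P_{Y|x}\|\pi)$ to $I$. This contribution is at most $\Delta(\{x\})/\pi_*$ by the chi-square bound, so $I\le\Delta/\pi_*$. It is also at most $\sum_rP(X=x,Y=r)\log(1/\pi_r)$. Use the first bound on $A$ and the second on $A^c$. Since each $f^r$ sums to zero,

$$I\le w(A^c)H(Y)+2\Delta(A)/\pi_*.$$

On the other hand, $I\ge\gamma H(X)\ge\gamma h\,w(A^c)=(1+\varepsilon)H(Y)w(A^c)$. Thus $\Delta(A^c)\le2w(A^c)\le C\Delta(A)$. Hence some class satisfies $\sum_A|f^r|\ge c_1\Delta$ for a constant $c_1>0$.

Let $A'=\{x:w(x)\ge e^{-h'}\}$, where $h'=\max\{h,2/(c_1\pi_*\gamma)\}$. Then

$$w(A'^c)\le H(X)/h'\le\Delta/(\pi_*\gamma h')\le c_1\Delta/2.$$

Choose $T$ to separate the points of $A'$, adding one coordinate at a time so that the number of distinct projections increases, as in Bondy's theorem [16]. This gives $|T|\le|A'|\le e^{h'}$. Since $|f^r|\le w$, we obtain $\sum_{A_T}|f^r_T|\ge c_1\Delta/2$.

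Finally, put $v=1-\max_xw(x)>0$. Then $\Delta\le4v$ and $H(X)\ge\max\{v,v\log(1/v)\}$. From $\gamma H(X)\le4v/\pi_*$ we get $\log(1/v)\le4/(\pi_*\gamma)$. Hence $\Delta\ge\pi_*\gamma v\ge e^{-C/\gamma}$. In particular, $f^r_T\ne0$, so $T$ is nonempty. ∎

We next attach a polynomial to a set $A\subseteq\{1,\dots,J\}^k$. The proper prefixes of elements of $A$ are called *nodes*. Give each node a type 0, 1, or 2, and give each node of type 1 or 2 a default level.

For $a\in A$ and $j\le k$, suppose that the node $(a_1,\dots,a_{j-1})$ has type $i\in\{1,2\}$. Put $j$ in $B_i(a)$ if the default equals $a_j$. Otherwise call $j$ a *deviation of type $i$*. Let $E(a)$ be the complement of $B_1(a)\cup B_2(a)$ in $\{1,\dots,k\}$. For a real function $f$, define

$$K_a(x;z_1,z_2)=1\{x_j=a_j\text{ for all }j\in E(a)\}\prod_{i=1}^2z_i^{\#\{j\in B_i(a):\,x_j\ne a_j\}},$$

$$F(z_1,z_2)=\sum_{a\in A}\operatorname{sign}f(a)\sum_xf(x)K_a(x;z_1,z_2).$$

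For $\operatorname{Re}s\ge0$, put $\zeta(s)=s^2/(1+s)^2$ and $\beta(s)=(1+s)^{-2}$. Let $\mathbb D_u$ be the closed disc with centre $1-u$ and radius $u$. Then

$$|\zeta(s)|+|\beta(s)|\le1,\qquad\zeta(s)\in\mathbb D_u\ \text{ if }\operatorname{Re}s\ge1/u.\tag{A.1}$$

The first claim is $|s|^2+1\le|1+s|^2$. For the second, a point $z\ne1$ lies in $\mathbb D_u$ exactly when $\operatorname{Re}(1-z)^{-1}\ge1/(2u)$, and $(1-\zeta(s))^{-1}=s/2+3/4+1/(4+8s)$.

**Lemma A.2.** *Let $\|f\|_1=1$ and $\sum_A|f|\ge c_0>0$. Suppose that each $a\in A$ has at most $m_i$ deviations of type $i$, where $m_1,m_2\ge1$. For $\kappa,\sigma\ge1$ and $m=m_1+m_2/\kappa$,*

$$\sup_{\operatorname{Re}s=\sigma}\big|\beta(s)F(\zeta(s),\zeta(s/\kappa))\big|\ge\exp\{-\sigma(2m+C_0\sqrt m)\},$$

*where $C_0$ depends only on $c_0$.*

*Proof.* Fix $x$ and $|z_1|,|z_2|<1$, and build a random prefix as follows. At step $j$, append $x_j$ if the current node has type 0 or has default $x_j$. Otherwise, at a node of type $i$, append the default with probability $|z_i|$ and append $x_j$ with probability $1-|z_i|$. Stop if the result is not a prefix of an element of $A$.

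The probability of reaching $a$ is at least $|K_a(x;z_1,z_2)|\prod_i(1-|z_i|)^{m_i}$. These probabilities sum to at most one, so

$$|F(z_1,z_2)|\le(1-|z_1|)^{-m_1}(1-|z_2|)^{-m_2}.\tag{A.2}$$

By (A.1), the analytic function

$$\Phi(s)=(1+s)^{-2m_1}(1+s/\kappa)^{-2m_2}F(\zeta(s),\zeta(s/\kappa))$$

therefore has modulus at most one on $\operatorname{Re}s\ge0$.

Put $s_0=\sqrt{c_0/(12m)}$ and consider $t\mapsto F(t\zeta(s_0),t\zeta(s_0/\kappa))$. Its value at zero is $\sum_A|f|\in[c_0,1]$. By (A.2) and Bernoulli's inequality, its modulus is at most 2 for $|t|\le1/(2ms_0^2)$. By the Schwarz lemma, its values at 0 and 1 differ by at most $6ms_0^2=c_0/2$. Thus

$$|\Phi(s_0)|\ge(c_0/2)e^{-2ms_0}.$$

The three-lines theorem gives $|\Phi(s_0)|\le(\sup_{\operatorname{Re}s=\sigma}|\Phi|)^{s_0/\sigma}$. Since $m_1\ge1$, we have $|\Phi|\le|\beta F|$, and the result follows. ∎

*Proof of Proposition 1.* Take $f,A,T,h$ from Lemma A.1. For $\psi\in\mathcal F_T$,

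$$E[(1\{Y=r\}-\pi_r)\psi(Z)]=\sum_xf_T(x)E[\psi(Z)|X_T=x].\tag{A.3}$$

(a) Take $\varepsilon=1$. Since $|A_T|\le e^h$, some $x$ has $|f_T(x)|\ge e^{-C/\gamma}$. Under M, let $\psi_j(z)=1\{z=x_j\}$. Under N, let $\psi_j(z)=1\{z=x_j\}-(1-\mu_j)Q_j(x_j)$. In both cases $E[\psi(Z)|X_T]$ is $1\{X_T=x\}$ times a number at least $\mu^{|T|}$. Now (A.3) proves (a).

(c) Fix $0<\varepsilon<1$. Form the polynomial $F$ from $A_T$ and $f_T/\|f_T\|_1$, and put

$$V=\frac h{\mu\ell},\qquad\theta=e^{-(2-2\varepsilon)\ell},\qquad L=e^{\varepsilon\ell},\qquad\kappa=\ell^2.$$

At each node, choose as default a most frequent next level among the elements of $A_T$ extending that node. Give the node type 1 if this level has share at least $1-\theta$, and type 2 otherwise.

The number of extensions is at most $e^h$ at the root. Each deviation multiplies it by at most $1/2$, and a deviation of type 1 multiplies it by at most $\theta$. Each step from a node of type 2 multiplies it by at most $1-\theta$. Hence

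$$|E(a)|\le2h,\qquad|B_2(a)|\le h/\theta,$$

and we may take $m_1=h/\{(2-2\varepsilon)\ell\}\to\infty$ and $m_2=2h$. Since $m_2/\kappa=o(m_1)$, Lemma A.2 with $\sigma=1/\mu$ and (A.1) give

$$\sup_{\mathbb D_\mu\times\mathbb D_{\kappa\mu}}|F|\ge\exp\{-(1+o(1))V/(1-\varepsilon)\}.\tag{A.4}$$

Now let $z_1,z_2\in\mathbb D_\mu$ and $a\in A_T$. For $j\in E(a)$, take $\psi_j(z)=1\{z=a_j\}\mu/\mu_j(a_j)$. For $j\in B_i(a)$, take $\psi_j(*)=\psi_j(a_j)=1$, and take $\psi_j(z)=1-(1-z_i)/\mu_j(z)$ at the other levels. All these factors have modulus at most one, and

$$E[\psi(Z)|X_T=x]=\mu^{|E(a)|}K_a(x;z_1,z_2).$$

Consequently, by (A.3),

$$\eta:=\sup_{\mathbb D_\mu\times\mathbb D_\mu}|F|\le e^h\mu^{-2h}|T|^{1/2}e_g/\|f_T\|_1\le e^{o(V)}e_g.\tag{A.5}$$

It remains to enlarge the second disc. Fix $z_1\in\mathbb D_\mu$. On $|z_2-(1-\mu)|\le L\mu$, we have

$$|F|\le e^h(1+L\mu)^{h/\theta}=e^{o(V)},$$

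because $L\mu/\theta=e^{1+(1-\varepsilon)\ell}=o(1/(\mu\ell))$. Apply the three-circles theorem in $z_2$, with centre $1-\mu$ and radii $\mu$, $2\kappa\mu$, and $L\mu$. The middle disc contains $\mathbb D_{\kappa\mu}$. The left side of (A.4) is therefore at most $\eta^{1-\delta}e^{o(V)}$, where $\delta=\log(2\kappa)/\log L\to0$. Together with (A.5), this gives $\log(1/e_g)\le(1+o(1))V/(1-\varepsilon)$. Letting $\varepsilon\downarrow0$ proves (c).

(b) By (c), there are constants $\mu_0,c_2>0$ such that $\log(1/e_g)\le2H(Y)/(\gamma\mu\ell)$ whenever $\mu\le\mu_0$ and $\gamma\ell\le c_2$. Both $\mu$ and $\gamma$ are only lower bounds. We may therefore apply this inequality with $\mu'=\min(\mu,\mu_0)$ and $\gamma'=\min\{\gamma,c_2/\log(e/\mu')\}$, which proves (b). ∎

**Lemma A.3.** *For $n\ge3$, $P(\max_g|\widehat e_g-e_g|\le\lambda_n)\ge1-1/n$.*

*Proof.* Put $\Lambda=(J+1)\log(npR)$. For $|S|=k$, discretize every value of every factor to accuracy $1/(nk)$. This gives a $1/n$-net of $\mathcal F_S$ with at most $(3nk)^{2k(J+1)}\le e^{4k\Lambda}$ elements. Over all groups, there are at most $e^{k\Lambda}$ such pairs $(S,r)$.

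Apply Hoeffding's inequality at level $u_k=4\sqrt{k\Lambda/n}$ to the real and imaginary parts of $(1\{Y=r\}-\pi_r)\psi(Z)$. Except with probability $\sum_k4e^{-3k\Lambda}\le1/n$, all sample means are within $\sqrt2u_k+2/n\le2u_k$ of their expectations. This includes $\psi=1$. Replacing $\pi_r$ by its estimate thus adds at most $2u_k$, and $4u_k/\sqrt k=\lambda_n$. ∎

*Proof of Theorem 1.* By Lemma A.3, it suffices to show that $e_g>2\lambda_n$ on $D_\gamma$. Condition (C2) gives $\lambda_n\le n^{-(1-\alpha)/2+o(1)}$. It is therefore enough to prove

$$\log(1/e_g)\le\tfrac14(1-\alpha)\log n.\tag{A.6}$$

Let $C_1\ge1$ be the constant of Proposition 1, and put $C_2=8C_1/(1-\alpha)$.

Under M, suppose first that $\mu\log n\ge C_2$. Then $\Psi_n\le3\mu\ell\log n$, and Proposition 1(b) gives (A.6) for large $C$. If $\mu\log n<C_2$, then $\Psi_n\le(2C_2+1)\log\log n$ for large $n$. For large $C$ this yields $e^{C_1/\gamma}\le(\log n)^{1/4}$. Proposition 1(a) and (C3) then give (A.6).

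Under N, a large $C$ gives $C_1/\gamma\le(1-\alpha)(\log n)/8$ and $e^{C_1/\gamma}\le\{(\log n)/(1-\mu)\}^{1/4}$. Moreover, $\log(1/\mu)\le2(1-\mu)\sqrt{\log n}$ by (C3). Proposition 1(a) again gives (A.6). ∎

**Lemma A.4.** *For $b\ge1$ and an integer $k\ge b$, there is a permutation-invariant real function $f$ on $\{0,1\}^k$ with $\sum f=0$ and $\|f\|_1=1$ that has the following properties. The constants are absolute, and $|x|$ denotes Hamming weight.*

*(a) $\sum_x|x||f(x)|\le b/2+Cb^{8/9}$.*

*(b) If $|S|\le\nu k$ and $0<\nu\le1$, then $\|f_S\|_1\le C(b/\nu)e^{b-b/\nu}$.*

*(c) If $b=1$, the image of $f$ under uniform N has $\ell_1$ norm at most $C\exp[-c\{k(1-\mu)\}^{1/5}]$.*

*Proof.* For $1\le u\le b$, define

$$\varphi_{b,u}(z)=\exp\{-bs-u(\sqrt{1+s}-1)\}=\sum_{t\ge0}\varphi_tz^t,\qquad s=\frac{1+z}{1-z}.$$

We have $\operatorname{Re}\sqrt{1+s}\ge|1+s|^{1/2}/\sqrt2$ on the unit disc. Hence $\varphi$ extends smoothly to the closed disc, with $\varphi(1)=0$ and $\varphi(-1)=1$. On the unit circle, $s=iy$, normalized arc length is $dy/\{\pi(1+y^2)\}$, and

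$$|\varphi|\le\exp\{-cu\min(y^2,|y|^{1/2})\}.$$

Let $\partial=z\,d/dz=\tfrac12(s^2-1)\,d/ds$ and $t_0=b/2+u/4$. Then

$$\frac{\partial\varphi}\varphi=\frac{1-s^2}2\Big(b+\frac u{2\sqrt{1+s}}\Big)=t_0+\omega,$$

where $|\omega|\le Cb|y|(1+|y|)$ and $|\partial\omega|\le Cb(1+|y|)^3$ on the circle.

Write $\|\cdot\|_W$ for the sum of the absolute Taylor coefficients. Parseval's identity and the Cauchy–Schwarz inequality give $\|g\|_W\le C\sup_{|z|=1}(|g|+|\partial g|)$. In particular, $\|\varphi_{b,u}\|_W\le Cb$. Since $(\partial-t_0)^2\varphi=(\omega^2+\partial\omega)\varphi$, Parseval's identity also gives

$$\sum_t(t-t_0)^4\varphi_t^2\le C\int(b^4y^4+b^2)(1+|y|)^6e^{-cu\min(y^2,|y|^{1/2})}dy\le C(b^4u^{-5/2}+b^2u^{-1/2}).$$

Take $u=b^{8/9}$. Apply Cauchy–Schwarz to the terms with $|t-t_0|\ge1$, and use $|\varphi_t|\le1$ for the others. This yields

$$\sum_t|t-t_0||\varphi_t|\le Cb^{8/9}.\tag{A.7}$$

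Let $U_t$ be the law after $t$ steps of the walk on $\{0,1\}^k$ that starts at zero and flips a uniformly chosen coordinate at each step. Put $f^\circ=\sum_t\varphi_tU_t$. Then $\sum f^\circ=\varphi(1)=0$ and $\sum_x(-1)^{|x|}f^\circ(x)=\varphi(-1)=1$. Hence $\|f^\circ\|_1\ge1$. Define $f=f^\circ/\|f^\circ\|_1$.

(a) Since $|x|\le t$ under $U_t$, we have $\sum_x(|x|-t_0)_+|f(x)|\le\sum_t|t-t_0||\varphi_t|$. Now use (A.7).

(b) The empty set is trivial, so put $v=|S|/k>0$. The number of steps falling in $S$ is binomial with parameters $t$ and $v$. Therefore $\|f_S\|_1\le\|\varphi_{b,u}(1-v+vz)\|_W$. The substitution replaces $1+s$ by $(1+s)/v$, so

$$\varphi_{b,u}(1-v+vz)=e^{b-b/v+u-u/\sqrt v}\,\varphi_{b/v,\,u/\sqrt v}(z).$$

Its norm is at most $C(b/v)e^{b-b/v}$, which is increasing in $v\le1$.

(c) Uniform N adds a Poisson number of steps with mean $\tau=k\log(1/\mu)/2\ge k(1-\mu)/2$. On the circle, $\operatorname{Re}(1-z)=2/(1+y^2)$. The norm in question is therefore at most

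$$\|\varphi_{1,1}e^{\tau(z-1)}\|_W\le C(1+\tau)\sup_y(1+y^2)e^{-c|y|^{1/2}-2\tau/(1+y^2)}\le Ce^{-c\tau^{1/5}}.$$

The last step follows by splitting at $|y|=\tau^{2/5}$. ∎

We will also use the following bound, valid for any $X\in\{0,1\}^k$ and $0<b\le k$:

$$H(X)\le E|X|\log(k/b)+b.\tag{A.8}$$

It follows by taking the cross-entropy with the law proportional to $(b/k)^{|x|}$.

*Proof of Proposition 2.* Proposition 1(c) and Pinsker's inequality give the lower bound in (2). For the upper bound, fix $0<\varepsilon<1$ and take $f$ from Lemma A.4 with

$$b=\frac{(1-\varepsilon)\log2}{\gamma\ell}\to\infty,\qquad k=\Big\lceil\frac{6b}{\varepsilon^2\mu^2}\Big\rceil.$$

Eventually $k\le1/(\gamma\mu^2)$. Let $Q$ be the mixture of Bernoulli product laws whose common parameter is uniform on $[0,1]$. Code $Y$ as $\pm1$, and set

$$P(X=x,Y=y)=\tfrac12\big\{(1-1/k)(|f(x)|+yf(x))+Q(x)/k\big\}.$$

The sign of $f(X)$ predicts $Y$ with error at most $1/k$, so $I(Y;X)\to\log2$. Lemma A.4(a) and (A.8) give $H(X)\le(1+o(1))b\ell$. Thus eventually $IGR(Y|X)\ge\gamma$.

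Let $S$ be the random set of observed coordinates. Under $Q_S$, the Hamming weight is uniform on $\{0,\dots,|S|\}$. The chi-square bound and permutation invariance give

$$I(Y;Z)\le kE\sum_x\frac{f_S(x)^2}{Q_S(x)}\le k(k+1)E\|f_S\|_1^2.$$

Put $\nu=(1+\varepsilon)\mu$. Chernoff's bound gives $P(|S|>\nu k)\le e^{-\varepsilon^2\mu k/3}\le e^{-2b/\mu}$. Since $b$ and $\log k$ are both $o(b/\mu)$, Lemma A.4(b) yields $I(Y;Z)\le\exp\{-(2-o(1))b/\nu\}$. Now let $\varepsilon\downarrow0$. ∎

*Proof of Theorem 2.* Given a law of $(X,Y)$, let $P_0$ be the law of the data when all groups are independent copies of $X$, independent of $Y$. Let $P_g$ differ only in that $(X_g,Y)$ has the given law. For any rule keeping at most $\sqrt G$ groups, some $g$ has $P_0(g\text{ is kept})\le G^{-1/2}$. Comparison in total variation and in relative entropy gives

$$P_g(g\text{ is kept})\le\min\Big\{G^{-1/2}+TV(P_g,P_0),\ \frac{nI(Y;Z)+\log2}{\log\sqrt G}\Big\}.\tag{A.9}$$

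Take $f$ from Lemma A.4. Let $X$ have law $2f_+$ when $Y=1$ and law $2f_-$ otherwise. Then $I(Y;X)=H(1\{Y=1\})$, and (A.8) gives $H(X)\le Cb\log(ek/b)$. Moreover, $TV(P_g,P_0)\le n\rho$, where $\rho$ is the $\ell_1$ norm of the image of $f$ under the mechanism.

Under N, take $b=1$ and $k=\lceil(\log n)^6/(1-\mu)\rceil$. Then $H(X)\le C\Psi_n$, and $n\rho\to0$ by Lemma A.4(c).

Under M with $\mu\le1/4$, put $\bar\mu=\max(\mu,1/\log n)$, $b=12\bar\mu\log n$, and $k=\lceil6b/\bar\mu^2\rceil$. Again $H(X)\le C\Psi_n$. Lemma A.4(b) with $\nu=2\bar\mu$ and Chernoff's bound give

$$\rho=E\|f_S\|_1\le Cn^{-3}\log n+n^{-24}.$$

In both cases, (A.9) proves the claim.

Under M with $\mu>1/4$, we have $\Psi_n\ge c\log n$. Let $U$ consist of $\lceil3\log_2n\rceil$ fair bits, independent of $Y$. For a Boolean function $\chi$, put $X=(U,\chi(U)\oplus1\{Y=1\})$. Its gain ratio is at least $c/\log n$.

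Choose $\chi$ uniformly at random. Unless a value of $U$ repeats, which has probability at most $1/n$, the last bits in the sample are independent fair bits, independent of the responses. The total variation bound in (A.9) thus holds on average over $\chi$, with uniform groups under $P_0$ and distance at most $1/n$. Some $\chi$ therefore proves the claim. ∎

*Proof of Theorem 3.* In both parts, $\gamma\ell\to0$ and $\ell\sim\log(1/\mu)$.

(a) By Proposition 1(c), every $g\in D_\gamma$ satisfies $e_g\ge n^{-(1-\alpha)/(2+2\varepsilon)-o(1)}>2\lambda_n$ for large $n$. Apply Lemma A.3.

(b) Proposition 2 gives a group of $O(\log^3n)$ bits with gain ratio at least $\gamma$ and

$$nI(Y;Z)\le n^{1-(1-\alpha)/(1-\varepsilon)+o(1)}=o(\log G).$$

Apply the second bound in (A.9). ∎

*Proof of Theorem 4.* Fix $g\in D_\gamma$, and take $f,A,h$ from Lemma A.1 with $\varepsilon=1$. Put $\bar h=h+1$ and $V=\mu^{-1}(1+\bar h/\ell)$. The hypotheses give $V\le(2+2H(Y))(\log n)/C$. Below, the constants in $O(V)$ do not depend on $C$.

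*Step 1: the templates.* Fix $a\in A$. Let $N_j$ count the training rows whose processed prefix is $(a_1,\dots,a_j)$. Let $M_j$ count those among them with $X=a$. Put

$$M_*=n_1e^{-\bar h}(\mu/2)^{4\bar h/q}.$$

Since $\ell^2\sqrt\mu$ is bounded, $q^2\mu M_*\ge ne^{-O(V)}$.

Except with probability $\exp(-n_1e^{-h}/8)$, we have $M_0\ge n_1e^{-\bar h}$. Missingness in column $j$ is independent of the true data and of the earlier columns. If $M_{j-1}\ge M_*$, then both of the following hold, except with conditional probability $2\exp(-q^2\mu M_*/48)$:

- At most $(1+q/4)\mu N_{j-1}$ of the $N_{j-1}$ rows are observed in column $j$.
- At least $(1-q/4)\mu M_{j-1}$ of the $M_{j-1}$ rows are observed in column $j$.

On these events, we follow the ratio $M_j/N_j$. If the default is $a_j$, then $M_j=M_{j-1}$ and the ratio does not decrease. If there is no default, the ratio grows by a factor at least $(1-q/2)/(1-q)\ge e^{q/4}$. If the default differs from $a_j$, it grows by a factor at least $1/(2q)\ge e^{\ell/2}$. In the last two cases, $M_j\ge\mu M_{j-1}/2$.

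The ratio starts at $e^{-\bar h}$ or more and never exceeds one. By induction on $j$, the last two cases together occur at most $4\bar h/q$ times, the last occurs at most $2\bar h/\ell$ times, and $M_j\ge M_*$ throughout. In particular, $a$ is a template. Over all groups, cells, and columns, the failure probability is at most $3pe^h\exp(-ne^{-O(V)})$. For large $C$, this tends to zero by (C2).

*Step 2: the signal.* Condition on such a training sample. Give a node of $A$ type 1 if its block has a default, and type 0 otherwise, so that $B_1(a)=B(a)$. Apply Lemma A.2 to $f/\|f\|_1$ with $m_1=1+2\bar h/\ell$, $m_2=\kappa=1$, and $\sigma=2/\mu$. It gives $\sup_{\operatorname{Re}s=2/\mu}|\beta F|\ge e^{-O(V)}$.

Let $c_{a,d}$ be the population covariance of $1\{\mathcal E_{a,d}\}$ and $1\{Y=r\}$. Writing $\zeta(s)=1-\mu+\mu\xi$, we have

$$\mu^{|E(a)|}\sum_xf(x)K_a(x;\zeta(s),\zeta(s))=\sum_dc_{a,d}\,\xi^d.$$

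By (A.1), $\xi\in\mathbb D_{1/2}$, and so

$$1-|\xi|^2\ge|1-\xi|^2\ge|1-\zeta(s)|^2\ge|\beta(s)|.$$

Hence $|\beta(s)|\sum_d|\xi|^d\le2$. It follows that

$$\max_{a,d}|c_{a,d}|\ge\tfrac12e^{-h}\mu^{4\bar h/q}\|f\|_1e^{-O(V)}\ge e^{-O(V)}.$$

For large $C$, this is at least $n^{-(1-\alpha)/4}$, which exceeds $2\lambda_n$ for large $n$.

*Step 3: estimation.* Given the training sample, at most $npR$ covariances are estimated from at least $n/2$ independent rows. By Hoeffding's inequality, all errors are at most $\lambda_n$ with probability tending to one. Every population covariance vanishes for $g\notin D$. Hence $D_\gamma\subseteq\widetilde D\subseteq D$ with probability tending to one. ∎
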